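# Permutation invariance testing: low-degree lower bounds, a matching polynomial-time test, and the golden ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution function $F$ on $[0,1]^d$ is permutation invariant exactly when $F(\operatorname{sort}t)=F(t)$ for all $t$. A recent test uses the largest empirical difference between the two sides, and leaves the maximization to heuristics. We ask how much of its power an efficient test can keep. For a fixed discrepancy $\varepsilon$ and $d\to\infty$, we show: (i) the sorting test needs order $d$ observations, which is optimal; (ii) there are thresholds $\varepsilon_k$ such that, for $k\ge2$ and $\varepsilon<\varepsilon_{k-1}$, statistics of polylogarithmic degree need $d^{k/2}$ observations, up to logarithms; (iii) for $\varepsilon>\varepsilon_k$, a polynomial-time test succeeds with $d^{k/2}$ observations, up to logarithms, with no further assumption on $F$; (iv) $\varepsilon_1=1$, $\varepsilon_2=1/e$, $\varepsilon_3=1/4-e^{-3}$, and $\varepsilon_k=\varphi^{-k+O(\log k)}$, where $\varphi$ is the golden ratio. The bound in (ii) is unconditional, but it concerns low-degree statistics rather than all polynomial-time algorithms.

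## 1 Introduction

Tests of whether the coordinates of a random vector can be permuted have been proposed by Harder & Stadtmüller (2017), Kalina & Janáček (2023) and Chiu & Bloem-Reddy (2023), among others. Anonymous (n.d.) lets the dimension grow with the sample size. Given i.i.d. observations $x_1,\dots,x_n\in[0,1]^d$ with CDF $F$ and empirical CDF $F_n$, that paper uses

$$T:=\sup_t\sqrt n\,|F_n(\operatorname{sort}t)-F_n(t)|,$$

where $\operatorname{sort}$ puts coordinates in increasing order. Its theory concerns the level of the test when $d=o(n^{1/7})$. Exhaustive search for $T$ visits up to $(nd)^d$ points, so the paper uses local search, and it suggests that polynomially many evaluation points may be enough.

This raises the question of whether the power of $T$ is available in polynomial time. Let $\Delta(F):=\sup_t|F(\operatorname{sort}t)-F(t)|$, and consider

$$H_0:\Delta(F)=0\qquad\text{against}\qquad H_1:\Delta(F)\ge\varepsilon .$$

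The *risk* of a test is its largest type I error plus its largest type II error. Our answer is given in terms of the following numbers.

**Definition 1.1** Let $\mathcal M_k(\lambda)$ be the set of laws on $\mathbb N=\{0,1,\dots\}$ whose first $k$ moments are those of the Poisson law with mean $\lambda$. The $k$-th *threshold* is

$$\varepsilon_k:=\sup_{\lambda>0}\ \sup_{\nu\in\mathcal M_k(\lambda)}|\nu(0)-e^{-\lambda}|.$$

The thresholds are nonincreasing. When $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, we prove a lower bound of $d^{k/2}$ observations for low-degree statistics (Section 2) and attain it in polynomial time (Section 3), both up to logarithms. Section 4 evaluates the thresholds. The resulting sample sizes are as follows.

| Fixed discrepancy $\varepsilon$ | Sorting test | Low-degree lower bound and polynomial-time test |
|---|---|---|
| $1/e<\varepsilon<1$ | $d$ | $d$ |
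| $1/4-e^{-3}<\varepsilon<1/e$ | $d$ | $d^{3/2}$ |
| $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$ | $d$ | $d^{k/2}$ |

A gap opens at $\varepsilon=1/e$. As $\varepsilon\to0$, the exponent $k/2$ is asymptotic to $\log(1/\varepsilon)/(2\log\varphi)$, where $\varphi=(1+\sqrt5)/2$. We do not settle the boundary cases $\varepsilon=\varepsilon_k$.

**Notation.** Superscripts index coordinates, $[d]=\{1,\dots,d\}$, and $S_d$ is the set of permutations of $[d]$. For a statement $E$, $[E]$ is its indicator. We write $(N)_r=N(N-1)\cdots(N-r+1)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\lesssim$ and $\asymp$ hide universal constants. In statements about $d\to\infty$, the constants $c$, $C$ and $O(\cdot)$ may depend on $k$ and $\varepsilon$. Running time counts arithmetic operations, comparisons, logarithms and random draws.

## 2 A lower bound for testing permutation invariance

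If computation is free, the sorting test cannot be improved in order.

**Proposition 2.1** *The test that rejects when $T\ge\varepsilon\sqrt n/2$ has risk $\lesssim\varepsilon^{-1}\sqrt{d/n}$. For $0<\varepsilon\le1/2$ and $d$ above a universal constant, the smallest $n$ at which some test has risk at most $1/3$ is $\asymp d/\varepsilon^2$.*

We model limited computation by limiting how many observations interact.

**Definition 2.2** A statistic has *degree at most $D$* if it is a sum of functions, each depending on at most $D$ observations and each square integrable under the null distribution considered.

This class contains all polynomials of degree $D$ in the data and all U-statistics of order $D$. It places no restriction on how a single observation is processed.

**Theorem 2.3** *Fix $k\ge2$ and $0<\varepsilon<\varepsilon_{k-1}$. For all large $d$, there are a permutation invariant $F_0$ and a finite family of distributions with $\Delta\ge\varepsilon$, all having densities, with the following property. Let $\mathbb E_0$ and $\mathbb V_0$ refer to sampling from $F_0$, and $\mathbb E_1$ to sampling from a uniformly chosen member of the family. If*

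$$\kappa:=C\,nD^{k/2-1}d^{-k/2}\le 1/2,$$

*then every statistic $f$ of degree at most $D$ satisfies*

$$(\mathbb E_1f-\mathbb E_0f)^2\le2\kappa\,\mathbb V_0(f).$$

**Remark.** For $k=2$ we can take $D=n$, so every test needs order $d$ observations at any fixed $\varepsilon<1$. For $k\ge3$ and $n\le d^{k/2-\zeta}$ with $\zeta>0$, the shift in the mean is negligible against the null standard deviation, even when $D$ is a small power of $d$. Such bounds are standard evidence of computational hardness (Hopkins, 2018; Kunisky et al., 2019). They do not prove hardness for all algorithms.

**Sketch of the proof.** Each observation has a bounded number of large coordinates. Under the alternative, the events that their positions fall in a hidden set $S$ are $(k-1)$-wise independent. The probability that they all miss $S$ is a value of the CDF, and it can still move by nearly $\varepsilon_{k-1}$. Two alternatives with independently chosen hidden sets have correlation $O(d^{-k/2})$.

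Both results are proved in Section A.1.

**Related work.** The alternatives are planted constraint satisfaction problems in the style of Feldman et al. (2018). Definition 2.2 is the samplewise degree of Brennan et al. (2021), and the second moment calculation is standard. Limited independence is known to govern the refutation of random constraints of fixed arity (Allen et al., 2015; Kothari et al., 2017; Chan et al., 2026). Our hypotheses also include continuous distributions with arbitrary dependence among all $d$ coordinates. The next section shows that these do not raise the exponent.

## 3 Attaining the lower bound in polynomial time

**Theorem 3.1** *Fix $k\ge2$ and $\varepsilon_k<\varepsilon\le1$. There is a randomized test that uses*

$$n=\lceil d^{k/2}(\log d)^{4k+2}\rceil$$

*observations, runs in time polynomial in $d$, and has risk tending to zero as $d\to\infty$.*

The degree of the polynomial depends on $k$ and $\varepsilon$, and we make no claim of practicality. Throughout the construction,

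$$\delta:=(\varepsilon-\varepsilon_k)/13,\qquad\eta:=\delta^2/16,\qquad\Lambda:=\log(2/\delta).$$

**Orthants as boards.** A *board* is a set $B\subset[d]^2$ closed under decreasing either coordinate. A permutation $\pi$ *avoids* $B$ if no cell $(a,\pi(a))$ lies in $B$. Let $p(B)$ be the probability that a uniform permutation avoids $B$. If the row lengths are $u_1\ge\dots\ge u_d$, then choosing $\pi(1),\pi(2),\dots$ in order gives

$$p(B)=\prod_{a=1}^d\Big(1-\frac{u_a}{d-a+1}\Big)_+\le e^{-|B|/d}.\tag{1}$$

Removing one cell increases $p(B)$ by at most $1/d$.

Let $y_i$ be the decreasing rearrangement of $x_i$. Write $x_i^a=y_i^{\sigma_i(a)}$ with $\sigma_i\in S_d$, breaking ties uniformly at random. Under $H_0$, the $\sigma_i$ are independent and uniform given all the $y_i$.

For a sorted point $s$, define the board $B_i(s):=\{(a,b):s^a<y_i^b\}$. For $\alpha\in S_d$, let $s_\alpha$ have coordinates $s^{\alpha(a)}$. Then

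$$x_i\le s_\alpha\iff\sigma_i\alpha^{-1}\text{ avoids }B_i(s).\tag{2}$$

The average of $F_n$ over all permutations of its argument is therefore

$$\bar F_n(t):=\frac1n\sum_ip(B_i(\operatorname{sort}t)),$$

which (1) computes in polynomial time.

**Lemma 3.2** *From $y_1,\dots,y_n$ alone, one can compute in polynomial time a list $\mathcal T$ of $d^{O(1)}$ sorted points with the following property. For every sorted $t$ there are $s^-,s^+\in\mathcal T$ such that $|\bar F_n(s^\pm)-\bar F_n(t)|\le2\delta$ and*

$$[x\le s^-]\le[x\le t]\le[x\le s^+]$$

*for every rearrangement $x$ of every observation.*

So sorted points can be searched directly. The remaining task is to search over the $d!$ arrangements $\alpha$.

**Sandwiching by counts.** Put $r_0=0$ and

$$r_j=\min\{d,\ \max(r_{j-1}+1,\lfloor(1+\eta)r_{j-1}\rfloor)\}$$

until $d$ is reached. This divides $[d]$ into $R=O(\log d)$ blocks $I_j=\{r_{j-1}+1,\dots,r_j\}$.

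A *pattern* is a sequence $\gamma=((c_l,j_l))_{l\le r}$ with $0\le r\le k$ and $|I_{c_l}||I_{j_l}|\le\Lambda d$ for all $l$. Its count is

$$Q_\gamma(\pi):=\sum_{a_1,\dots,a_r\text{ distinct}}\ \prod_{l=1}^r[a_l\in I_{c_l}]\,[\pi(a_l)\in I_{j_l}],$$

which equals one when $r=0$.

**Lemma 3.3** *For large $d$ and any board $B$, one can compute in polynomial time coefficients $|w^\pm_\gamma(B)|\le C$ such that $P_B^\pm:=\sum_\gamma w_\gamma^\pm(B)Q_\gamma$ satisfy*

$$P_B^-(\pi)\le[\pi\text{ avoids }B]\le P_B^+(\pi)\quad\text{for all }\pi .$$

*For uniform $\pi$, they also satisfy $|\mathbb EP_B^\pm-p(B)|\le\varepsilon_k+5\delta$ and $\mathbb E(P_B^\pm)^2\le C$.*

**Lemma 3.4** *Let $n$ be as in Theorem 3.1. Given a pattern $\gamma$, weights $|w_i|\le1$, signs $e_i$ and permutations $\pi_i$, one can compute in polynomial time an upper bound on*

$$\max_{\alpha\in S_d}\Big|\sum_{i=1}^ne_iw_iQ_\gamma(\pi_i\alpha^{-1})\Big|.$$

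*Suppose the weights are fixed, and the signs and permutations are independent and uniform. Then, for each fixed $A$ and large $d$, the computed bound is at most $C_A\sqrt{nd^{k/2}\log d}$ with probability at least $1-d^{-A}$.*

**The test.**

1. Reject if $|F_n(s)-\bar F_n(s)|>\delta$ for some $s\in\mathcal T$.
2. Draw independent uniform signs $e_i$. Put $\pi_i=\sigma_i$ if $e_i=1$, and draw a fresh uniform $\pi_i$ otherwise.
3. For $s\in\mathcal T$, define
$$Z^\pm(s,\alpha):=\frac2n\sum_ie_iP^\pm_{B_i(s)}(\pi_i\alpha^{-1}).$$
Bound $\max_\alpha|Z^\pm(s,\alpha)|$ by applying Lemma 3.4 to each pattern, with rescaled weights, and summing. Reject if any of these bounds exceeds $\delta$. Otherwise accept.

The lemmas are proved in Sections A.2–A.4, and the theorem in Section A.5.

**Related work.** The closest result is that of Feldman & Kothari (2015). They approximate disjunctions on each Hamming layer by polynomials of degree $O(\log(1/\varepsilon))$, and learn them under symmetric binary distributions in time $d^{O(\log(1/\varepsilon))}$. Our conditioning on $y_i$ follows their conditioning on the layer. Lemma 3.3 handles real coordinates and gives one-sided approximations whose error approaches the constant $\varepsilon_k$ of the lower bound.

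Combining dual polynomials with spectral bounds follows Allen et al. (2015). The treatment of odd $k$ adapts the Cauchy–Schwarz argument used there and by Barak & Moitra (2016) and Ge & Ma (2015). Lemma 3.2 reduces to bracketing orthants in $O(\log d)$ dimensions; see Gnewuch (2008) for brackets under Lebesgue measure.

## 4 Evaluating the thresholds

**Theorem 4.1** *We have $\varepsilon_1=1$, $\varepsilon_2=1/e$ and $\varepsilon_3=1/4-e^{-3}$. For all $k\ge1$,*

$$k^{-1/2}\varphi^{-k}\lesssim\varepsilon_k\lesssim k^5\varphi^{-k}.$$

*In particular, if $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, then as $\varepsilon\to0$,*

$$\frac k2=\frac{\log(1/\varepsilon)}{2\log\varphi}+O(\log\log(1/\varepsilon)).$$

The thresholds also have a meaning outside testing.

**Proposition 4.2** *The threshold $\varepsilon_k$ is the supremum of*

$$\Big|\mathbb P(\text{no }A_l\text{ occurs})-\prod_l(1-\mathbb P(A_l))\Big|$$

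*over finite families of $k$-wise independent events.*

Both results are proved in Section A.6.

**An example.** Since $\varepsilon_3=0.2002\ldots$, a discrepancy of $0.2$ already requires $d^{2-o(1)}$ observations for statistics of polylogarithmic degree. The sorting test detects it with $O(d)$.

**Related work.** By Proposition 4.2, $\varepsilon_k$ is the worst error with which $k$-wise independence fools combinatorial rectangles. Even et al. (1998) proved that this error is $2^{-\Omega(k)}$. Theorem 4.1 identifies the base of the exponential, which we have not found in the literature.

For identically distributed bits, the largest probability of an intersection is studied by Benjamini et al. (2012), Peled et al. (2011) and Berend et al. (2024). The main lower bound of Peled et al. requires $k$ to be at most a small multiple of the variance, whereas our construction has $k\approx\sqrt5\lambda$. Polynomials with adjacent integer roots appear in Prékopa (1988), and we borrow the idea of moving roots from Peled et al.

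## References

S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

Anonymous. Permutation invariant functions: statistical tests, density estimation, and computationally efficient embedding. Manuscript under review, n.d.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

D. Berend, P. Ernst, A. Kontorovich, and R. Kumar. Exact expressions for the maximal probability that all k-wise independent bits are 1. arXiv:2407.18688, 2024.

M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

S. O. Chan, T. d'Orsi, and J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

K. Chiu and B. Bloem-Reddy. Non-parametric hypothesis tests for distributional group symmetry. arXiv:2307.15834, 2023.

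DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Efficient approximation of product distributions. *Random Structures & Algorithms*, 13, 1998.

V. Feldman and P. Kothari. Agnostic learning of disjunctions on symmetric distributions. *JMLR*, 16, 2015.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 47, 2018.

R. Ge and T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *RANDOM*, 2015.

M. Gnewuch. Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy. *J. Complexity*, 24, 2008.

M. Harder and U. Stadtmüller. Testing exchangeability of copulas in arbitrary dimension. *J. Nonparametric Statistics*, 29, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

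S. Hopkins. *Statistical inference and the sum of squares method*. PhD thesis, Cornell, 2018.

J. Kalina and P. Janáček. Testing exchangeability of multivariate distributions. *J. Applied Statistics*, 50, 2023.

P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.

R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms*, 38, 2011.

A. Prékopa. Boole–Bonferroni inequalities and linear programming. *Operations Research*, 36, 1988.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

### A.1 Proofs of Theorem 2.3 and Proposition 2.1

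**Lemma A.1** *Let $m\ge1$ and $\varepsilon'<\varepsilon_m$. There are an integer $L$ and a closed interval $\mathcal I\subset(0,1)$ of positive length with the following property. For each $q\in\mathcal I$, there are $L$ bits that are $m$-wise independent, each of mean $q$, and satisfy*

$$|\mathbb P(\text{all are }0)-(1-q)^L|>\varepsilon'.$$

**Proof:** Choose $\nu\in\mathcal M_m(\lambda)$ with $|\nu(0)-e^{-\lambda}|>\varepsilon'$. Mixing in a little of the Poisson law, we may assume that $\nu$ is everywhere positive.

Let $\nu_{L,q}$ agree with $\nu$ on $\{m+1,\dots,L\}$ and vanish above $L$. Choose its masses at $0,\dots,m$ so that its moments of orders $0,\dots,m$ match those of $\mathrm{Bin}(L,q)$. This is a linear system with a fixed invertible Vandermonde matrix. As $L\to\infty$ with $q=\lambda/L$, the solution tends to $(\nu(0),\dots,\nu(m))$. Hence, for some large $L$ and all $q$ near $\lambda/L$, $\nu_{L,q}$ is a probability law with $|\nu_{L,q}(0)-(1-q)^L|>\varepsilon'$.

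Draw $N\sim\nu_{L,q}$ and put ones on a uniform $N$-subset of $[L]$. Any $r\le m$ specified bits are all one with probability $\mathbb E(N)_r/(L)_r=q^r$, which gives $m$-wise independence. □

**Proof of Theorem 2.3:** Apply Lemma A.1 with $m=k-1$ and $\varepsilon<\varepsilon'<\varepsilon_{k-1}$. For large $d$, choose an integer $s$ with $q=s/d\in\mathcal I$. Let $g$ be the density of the bits with respect to independent Bernoulli$(q)$ bits. Then $0\le g\le C$.

*The distributions.* For $S\subset[d]$ of size $s$, $\omega\in[d]^L$ and $h:\{0,1\}^L\to\mathbb R$, write

$$h_S(\omega):=h([\omega^1\in S],\dots,[\omega^L\in S]).$$

Given $\omega$, draw the coordinates of $x$ independently. Take $x^a$ uniform on $(1/2,1]$ if $a$ occurs in $\omega$, and uniform on $[0,1/2]$ otherwise. Let $F_0$ be the law of $x$ for uniform $\omega$. It is permutation invariant. Let $F_S$ be the law of $x$ when $\omega$ has density $g_S$ with respect to the uniform law.

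Put

$$\chi_S(a):=\frac{[a\in S]-q}{\sqrt{q(1-q)}},\qquad\rho(S,S'):=\frac1d\sum_a\chi_S(a)\chi_{S'}(a).$$

Expand $h_S=\sum_{A\subset[L]}\hat h_A\prod_{l\in A}\chi_S(\omega^l)$. Limited independence means that $\hat g_A=0$ for $1\le|A|<k$. Hence, by Cauchy–Schwarz and Parseval,

$$|\mathbb E_0(g_S-1)h_{S'}|=\Big|\sum_{|A|\ge k}\hat g_A\hat h_A\,\rho(S,S')^{|A|}\Big|\le C\max|h|\cdot|\rho(S,S')|^k.\tag{3}$$

For uniform $S$ and fixed $S'$, the inequality of Hoeffding (1963) for sampling without replacement gives $\mathbb P(|\rho|\ge u)\le2e^{-cdu^2}$. So for large $d$, the family

$$\mathcal S:=\{S:|S|=s,\ |\rho(S,[s])|\le d^{-1/4}\}$$

contains at least half of all $s$-subsets. It follows that, for independent uniform $S,S'\in\mathcal S$ and all $j\ge1$,

$$\mathbb E|\rho(S,S')|^j\le(Cj/d)^{j/2}.\tag{4}$$

*Separation.* Take $S\in\mathcal S$, and let $t$ equal $1/2$ on $S$ and $1$ elsewhere. Then $F_S(t)$ is the probability that all the bits are zero. The point $\operatorname{sort}t$ equals $1/2$ exactly on $[s]$. Applying (3) with $S'=[s]$ and $h$ the indicator of the zero vector gives

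$$F_S(\operatorname{sort}t)=(1-q)^L+O(d^{-k/4}).$$

Hence $\Delta(F_S)\ge\varepsilon$ for large $d$. Our family is $\{F_S:S\in\mathcal S\}$.

*The bound.* Replace $f$ by its conditional expectation given $\omega_1,\dots,\omega_n$. This preserves both means and the degree bound, and it does not increase the null variance. The likelihood ratio of the $\omega_i$ is $\sum_{I\subset[n]}G_I$, where

$$G_I:=\mathbb E_S\prod_{i\in I}(g_S(\omega_i)-1).$$

Under the null, the $G_I$ are mutually orthogonal, and those with $|I|>D$ are orthogonal to $f$. By Cauchy–Schwarz, $(\mathbb E_1f-\mathbb E_0f)^2$ is at most $\mathbb V_0(f)$ times

$$\sum_{j=1}^D\binom nj\,\mathbb E_{S,S'}\big(\mathbb E_0(g_S-1)(g_{S'}-1)\big)^j\le\sum_{j=1}^D\Big(\frac{Cn}{j}\Big)^j\Big(\frac{Ckj}{d}\Big)^{kj/2}\le\sum_{j\ge1}\kappa^j\le2\kappa.$$

The first inequality uses (3) and (4). □

**Proof of Proposition 2.1:** Lower orthants have VC dimension $d$, so $\mathbb E\sup_t|F_n(t)-F(t)|\lesssim\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23). Since $|T/\sqrt n-\Delta(F)|\le2\sup|F_n-F|$, Markov's inequality gives the upper bound.

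For the lower bound, take the construction above with $k=2$ and separation $1/2$, and replace $g$ by $1+2\varepsilon(g-1)$. This multiplies $\Delta(F_S)$ by $2\varepsilon$ and the correlations by $4\varepsilon^2$. The conclusion of Theorem 2.3 then holds for all statistics, with $\kappa\asymp n\varepsilon^2/d$. Apply it to the rejection probability of a test given the data, which has variance at most $1/4$. The risk is at least $1/2$ whenever $\kappa\le1/2$. □

### A.2 Proof of Lemma 3.2

For a board $B$, let $B^{\rm in}$ be the union of the rectangles $I_c\times I_j$ contained in $B$, and $B^{\rm out}$ the union of those meeting $B$. Both are boards.

**Lemma A.2** *Every board satisfies $p(B^{\rm in})-p(B^{\rm out})\le\delta/2$.*

**Proof:** Each block $I_j$ is a singleton or satisfies $r_j\le(1+\eta)r_{j-1}$. Consequently, for real $y\in(0,d]$, the largest element in the block of $\lceil y/(1+\eta)\rceil$ is at most the smallest element in the block of $\lceil y\rceil$.

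Identify the cell $(a,b)$ with $(a-1,a]\times(b-1,b]$. Shrinking $B^{\rm out}$ by the factor $1+\eta$ then places it inside $B^{\rm in}$. Hence $|B^{\rm out}|\le(1+3\eta)|B^{\rm in}|$. With $\mu=|B^{\rm in}|/d$, the difference in question is at most

$$\min(3\eta\mu,e^{-\mu})\le\sqrt{3\eta\mu e^{-\mu}}\le2\sqrt\eta=\delta/2.\qquad\square$$

**Proof of Lemma 3.2:** Let $G$ consist of $0$ and all observed coordinate values. Rounding the coordinates of $t$ down to $G$ changes none of the indicators, so assume that $t\in G^d$.

Raising each coordinate of $t$ to the largest value in its block replaces $B_i(t)$ by a board between $B_i(t)^{\rm in}$ and $B_i(t)$. Lowering each to the smallest value gives a board between $B_i(t)$ and $B_i(t)^{\rm out}$. By Lemma A.2, either operation changes $\bar F_n(t)$ by at most $\delta$. It therefore suffices to bracket, within $\delta$, the points that take a constant value $\tau_c\in G$ on each block $I_c$, with $\tau_1\le\dots\le\tau_R$.

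Let $x\sim\bar F_n$ and $M_c=\max_{a\in I_c}x^a$. For $c=1,\dots,R$ in turn, define

$$\psi_c(u):=\mathbb P(M_1\le\tau_1^+,\dots,M_{c-1}\le\tau_{c-1}^+,\ M_c>u),\qquad m_c:=\lfloor R\psi_c(\tau_c)/\delta\rfloor .$$

Let $\tau_c^-$ and $\tau_c^+$ be the smallest and largest $u\in G$ with $\lfloor R\psi_c(u)/\delta\rfloor=m_c$. Then $\tau^-\le\tau\le\tau^+$, and

$$\mathbb P(M\le\tau^+)-\mathbb P(M\le\tau^-)\le\sum_c\big(\psi_c(\tau_c^-)-\psi_c(\tau_c^+)\big)\le\delta .$$

The numbers $\psi_c(\tau_c^+)$ are probabilities of disjoint events, so $\sum_cm_c\le R/\delta$. There are at most $2^{R+R/\delta}=d^{O(1)}$ such integer sequences. The sequence determines $\tau^\pm$, and each $\psi_c(u)$ is a difference of two values of $\bar F_n$. We can thus list all brackets in polynomial time, discarding sequences for which some step has no solution.

Finally, replace $\tau_c^+$ by $\min_{c'\ge c}\tau_{c'}^+$ and $\tau_c^-$ by $\max_{c'\le c}\tau_{c'}^-$. This makes the endpoints sorted and shrinks the bracket, which still contains $\tau$. □

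### A.3 Proof of Lemma 3.3

**Lemma A.3** *There is a finite list of pairs of polynomials $h^\pm$ of degree at most $k$, with $h^-(N)\le[N=0]\le h^+(N)$ on $\mathbb N$, such that for each $\lambda\in[0,2\Lambda/\delta]$ some pair satisfies*

$$|\mathbb E_{N\sim\mathrm{Poi}(\lambda)}h^\pm(N)-e^{-\lambda}|<\varepsilon_k+\delta .$$

**Proof:** Let $U(y)$ be the supremum of $\nu(0)$ over laws on $\mathbb N$ whose first $k$ moments form the vector $y$. It is bounded and concave on its convex domain. For $\lambda>0$, the Poisson moment vector is interior to this domain, since the masses at $0,\dots,k$ can be perturbed. So there is an affine function $A\ge U$ with equality at that vector.

Put $h^+(N)=A(N,\dots,N^k)$. Evaluating at point masses shows that $h^+(N)\ge[N=0]$. Its Poisson mean lies in $[e^{-\lambda},e^{-\lambda}+\varepsilon_k]$. The infimum of $\nu(0)$ gives $h^-$ in the same way. At $\lambda=0$, use $h^+=1$ and $h^-=1-N$.

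Each pair works in a neighborhood of its $\lambda$, and compactness gives a finite list. □

The list depends only on $k$ and $\delta$, and is built into the algorithm.

**Proof of Lemma 3.3:** *Step 1: reduction.* It suffices to obtain error $\varepsilon_k+2\delta$ for boards that are unions of block rectangles and have $p(B)\ge\delta/2$.

Indeed, if $p(B)\ge\delta$, use the upper polynomial of $B^{\rm in}$ and the lower polynomial of $B^{\rm out}$. If $p(B)<\delta$, take $P_B^-=0$. For $P^+_B$, remove corner cells until the avoidance probability first reaches $\delta$, and use the upper polynomial of the resulting board. That probability is at most $\delta+1/d$. By Lemma A.2, these replacements cost at most $3\delta$.

Now fix a union of block rectangles $B$ with $p(B)\ge\delta/2$. By (1), $|B|\le\Lambda d$.

*Step 2: nearly independent strips.* Let $d_0=\lceil\sqrt d\rceil$. Partition $B$ into nonempty *strips*: its first $d_0$ rows, and the columns of what remains. Let $A_g$ be the event that $\pi$ hits strip $g$. A permutation hits a strip at most once, so

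$$\theta_g:=\mathbb P(A_g)=|g|/d\le1-\delta/2,\qquad\sum_g\theta_g\le\Lambda .$$

Say that two cells *conflict* if they share a row or a column. If cells from different strips share a column, one of them lies in the first $d_0$ rows. If they share a row, that row has length at most $|B|/d_0$. So the number of ordered conflicting pairs from different strips is at most

$$2d_0|B|+|B|^2/d_0=O(d^{3/2}).$$

For fixed $r$, only $O_r(d^{r-1/2})$ choices of $r$ cells from different strips therefore contain a conflict. Such cells are never all hit. Any other $r$ cells are all hit with probability $1/(d)_r$. Hence

$$\sum_{|H|=r}\Big|\mathbb P\Big(\bigcap_{g\in H}A_g\Big)-\prod_{g\in H}\theta_g\Big|=O_r(d^{-1/2}),\tag{5}$$

where $H$ ranges over sets of strips.

Put $\lambda_g=-\log(1-\theta_g)\le\Lambda$ and $\lambda=\sum_g\lambda_g\le2\Lambda/\delta$. Apply the Bonferroni inequalities both to the $A_g$ and to independent events with the same probabilities. By (5), for every fixed $r$,

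$$|p(B)-e^{-\lambda}|\le2\Lambda^r/r!+O_r(d^{-1/2}).$$

Thus $p(B)=e^{-\lambda}+o(1)$, uniformly in $B$.

*Step 3: passing to the Poisson law.* Let the $Y_g$ be independent Poisson$(\lambda_g)$ variables conditioned to be positive. With $h^\pm$ from Lemma A.3, define, for binary vectors $\xi$,

$$\Phi^\pm(\xi):=\mathbb E_Y\,h^\pm\Big(\sum_g\xi_gY_g\Big).$$

Then $\Phi^-\le[\xi=0]\le\Phi^+$. Both functions are multilinear polynomials of degree at most $k$. Their coefficients are alternating sums of values at vectors with at most $k$ ones. These values are bounded and computable, because $\mathbb E(Y_g)_r=\lambda_g^r/\theta_g\le C$ for $1\le r\le k$.

If the $\xi_g$ are independent Bernoulli$(\theta_g)$ variables, then $\sum_g\xi_gY_g$ is Poisson$(\lambda)$. By (5), the functions $P^\pm:=\Phi^\pm(([A_g])_g)$ therefore have means within $\varepsilon_k+\delta+o(1)$ of $p(B)$. They also sandwich the avoidance indicator.

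*Step 4: passing to counts.* Expand $[A_g]=\sum_{(a,b)\in g}[\pi(a)=b]$. Then $P^\pm$ is a combination, with bounded coefficients, of products $\prod_{l\le r}[\pi(a_l)=b_l]$ over ordered tuples of $r\le k$ nonconflicting cells of $B$.

Average over permutations of the rows and of the columns within blocks. These preserve $B$, so the sandwich inequalities and the means are unchanged. Each coefficient becomes the average over all nonconflicting tuples with the same sequence of block rectangles. This can be computed in polynomial time, since there are $O(d^{2k})$ tuples. Every rectangle in $B$ has at most $\Lambda d$ cells, so the result has the required form.

Finally, if $K$ is the number of cells of $B$ hit by $\pi$, then $|P^\pm|\le C(1+K)^k$. Since $\mathbb E(K)_r\le|B|^r/(d)_r\le C$ for $r\le2k$, the second moments are bounded. □

### A.4 Proof of Lemma 3.4

Put $\ell=\log d$. "With high probability" means with probability at least $1-d^{-A}$ for any prescribed $A$, with constants depending on $A$. This convention permits union bounds over polynomially many events.

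We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $X_i$ be independent centered matrices whose dimensions are polynomial in $d$. Suppose that $\|X_i\|\le b$, and that $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v$. Then, with high probability,

$$\Big\|\sum X_i\Big\|\le C(\sqrt{v\ell}+b\ell).\tag{6}$$

The bounds computed below are spectral norms, and it suffices to compute them within a factor of two.

**Proof:** *Step 1: reduction to tensors.* Let $K\ge k$ be a fixed power of two. Take a $k$-wise independent family of $O(d^k)$ maps $\chi:[d]\to[K]$ with uniform marginals, given by polynomials of degree less than $k$ over a field of characteristic two. With $V_l=\chi^{-1}(l)$,

$$Q_\gamma(\pi_i\alpha^{-1})=K^r\,\mathbb E_\chi\prod_{l=1}^r\sum_{a\in V_l}[\alpha(a)\in I_{c_l}][\pi_i(a)\in I_{j_l}].$$

Fix $\chi$, and define

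$$v_l(b)=\frac{[b\in I_{j_l}]-|I_{j_l}|/d}{\sqrt{|I_{j_l}|}},\qquad u_{il}(a)=[a\in V_l]\,v_l(\pi_i(a)),\qquad z_l(a)=\sqrt{|I_{j_l}|}\,[\alpha(a)\in I_{c_l}].$$

Each $v_l$ has sum zero and norm at most one, and $\|z_l\|\le\sqrt{\Lambda d}$. The $l$-th factor above equals $\langle u_{il},z_l\rangle$ plus a number in $[0,\Lambda]$ that does not depend on $i$.

Expand the product and relabel the factors. It suffices, for each $0\le r\le k$, to compute an upper bound on

$$\Psi:=\sup_{\|z_l\|\le1}\Big|\sum_ie_iw_i\prod_{l=1}^r\langle u_{il},z_l\rangle\Big|$$

that is at most $C\sqrt{nd^{k/2-r}\ell}$ with high probability.

*Step 2: a second moment bound.* If $U$ is the tensor product of any $m$ of the vectors $u_{i1},\dots,u_{ir}$, then

$$\|\mathbb EUU^\top\|\le Cd^{-m}.\tag{7}$$

To see this, consider a nonzero entry whose row and column multi-indices differ in $j$ places. The $V_l$ are disjoint, so the entry involves $m+j$ distinct coordinates. It equals $1/(d)_{m+j}$ times a sum over their distinct images under $\pi_i$.

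By inclusion–exclusion over coincidences of the images, this sum is a bounded combination of products of sums $\sum_bv_{l_1}(b)\cdots v_{l_h}(b)$. Such a sum vanishes for $h=1$, and is at most one in absolute value for $h\ge2$. The entry is thus $O(d^{-m-j})$. Each row has $O(d^j)$ such entries, so the absolute row sums give (7).

*Step 3: the case $\lceil r/2\rceil\le k/2$.* Put $m=\lfloor r/2\rfloor$. Let $U_i$ be the tensor product of the first $m$ vectors, and $U_i'$ that of the rest. By (6) and (7), with high probability,

$$\Psi\le\Big\|\sum_ie_iw_iU_iU_i'^\top\Big\|\le C\sqrt{nd^{-m}\ell}.$$

This is enough, because $-m=\lceil r/2\rceil-r\le k/2-r$.

*Step 4: the remaining case $r=k=2m+1$.* Let $U_i$ and $U_i'$ be the tensor products of the first and next $m$ vectors, and let $u_i$ be the last vector. Put $W_i=e_iw_iU_iU_i'^\top$ and $\vartheta=nd^{-k/2}$. Cauchy–Schwarz in the last factor gives $\Psi^2\le\|M_0\|+\|M\|$, where

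$$M_0=\sum_i(U_i\otimes U_i')(U_i\otimes U_i')^\top,\qquad M=\sum_{i\ne j}\langle u_i,u_j\rangle\,W_i\otimes W_j .$$

We need $\|M_0\|+\|M\|\le C\vartheta\ell$ with high probability. After centering, (6) and (7) give $\|M_0\|\le C(nd^{-2m}+\ell)\le C\vartheta$.

For $M$, label the observations by distinct nonzero vectors in a binary vector space of size $O(n)$. Let $S$ be the set of observations annihilated by a uniform linear functional. For $i\ne j$, $\mathbb P(i\in S,\ j\notin S)=1/4$. Thus $M=4\mathbb E_SM_S$, where

$$M_S=\sum_{i\in S}W_i\otimes H(u_i),\qquad H(u)=\sum_au(a)H_a,\qquad H_a=\sum_{j\notin S}u_j(a)W_j .$$

There are $O(n)$ choices of $S$, so it suffices to treat a fixed one.

For fixed $u$ with $\|u\|\le1$, (7) bounds the variance parameter of $H(u)=\sum_{j\notin S}\langle u,u_j\rangle W_j$ by $Cnd^{-m-1}\le C$. For $i\in S$, the vector $u_i$ is independent of the $H_a$. Hence, with high probability,

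$$\max_{i\in S}\|H(u_i)\|\le b:=C\ell.\tag{8}$$

Also with high probability,

$$\Big\|\sum_aH_aH_a^\top\Big\|=\Big\|\sum_{j\notin S}e_jw_jU_j(U_j'\otimes u_j)^\top\Big\|^2\le Cnd^{-m}\ell,\tag{9}$$

and the same bound holds for $\sum_aH_a^\top H_a$.

Condition on the variables outside $S$, assuming both versions of (9). The matrices

$$X_i=W_i\otimes H(u_i)\,[\|H(u_i)\|\le b],\qquad i\in S,$$

are independent, and the signs $e_i$ make them centered. For a vector $Y$ with blocks $Y_{\mathbf a}$ indexed by the coordinates of $U_i$, (7) applied to $U_i\otimes u_i$ gives

$$\mathbb E\|X_i^\top Y\|^2\le\mathbb E\Big\|\sum_{\mathbf a,a}U_i(\mathbf a)u_i(a)H_a^\top Y_{\mathbf a}\Big\|^2\le Cd^{-m-1}\sum_{\mathbf a,a}\|H_a^\top Y_{\mathbf a}\|^2\le Cnd^{-k}\ell\,\|Y\|^2 .$$

The transposes satisfy the same estimate. So (6) applies with $v=C\vartheta^2\ell$. Together with (8), it gives $\|M_S\|\le C(\vartheta\ell+\ell^2)\le C\vartheta\ell$ with high probability. □

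### A.5 Proof of Theorem 3.1

**Proof:** The running time follows from Lemmas 3.2–3.4.

*Under $H_0$.* We have $\sup|F_n-\bar F_n|\le2\sup|F_n-F|$. The VC bound of Section A.1 shows that this tends to zero in probability, uniformly in $F$. So Step 1 of the test rejects with vanishing probability.

Given the $y_i$, the list $\mathcal T$ and all coefficients are fixed, while the $e_i$ and $\pi_i$ are independent and uniform. There are $O(\log^{2k}d)$ patterns. By Lemma 3.4 and a union bound, with probability tending to one, every bound in Step 3 is at most

$$C(\log d)^{2k}\sqrt{d^{k/2}\log d/n}=O((\log d)^{-1/2})<\delta .$$

*Under $H_1$.* Choose $t$ with $|F(t)-F(\operatorname{sort}t)|>\varepsilon-\delta/2$. With probability $1-O(1/n)$,

$$|F_n(t)-F_n(\operatorname{sort}t)|\ge\varepsilon-\delta .$$

Condition on such data and on the $\sigma_i$, and suppose that Step 1 does not reject. Let $s^\pm$ bracket $\operatorname{sort}t$ as in Lemma 3.2, and write $t=(\operatorname{sort}t)_\alpha$. The brackets give $|F_n(\operatorname{sort}t)-\bar F_n(t)|\le3\delta$. Hence

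$$|F_n(t)-\bar F_n(t)|\ge\varepsilon-4\delta .$$

Suppose first that $F_n(t)>\bar F_n(t)$. By (2) and Lemma 3.3,

$$Z^+(s^+,\alpha)\ge\frac2n\sum_{i:e_i=1}[x_i\le t]-\frac2n\sum_{i:e_i=-1}P^+_{B_i(s^+)}(\pi_i\alpha^{-1}).$$

The right side has conditional variance $O(1/n)$. Its conditional mean is at least

$$F_n(t)-\bar F_n(s^+)-\varepsilon_k-5\delta\ge\varepsilon-\varepsilon_k-11\delta=2\delta .$$

By Chebyshev's inequality, $Z^+(s^+,\alpha)>\delta$ with probability $1-O(1/n)$. The bounds computed in Step 3 are valid for every input, so the test rejects.

If $F_n(t)<\bar F_n(t)$, the same argument with the inequalities reversed gives $Z^-(s^-,\alpha)<-\delta$. All estimates are uniform in $F$. □

### A.6 Proofs of Theorem 4.1 and Proposition 4.2

**Proof of Theorem 4.1:** Write $w(N)=e^{-\lambda}\lambda^N/N!$. Expectations without a subscript refer to this law.

*Step 1: lower bounds for $k\le3$.* Suppose that $\nu$ matches the first $k-1$ Poisson moments and $\mathbb E_\nu(N)_k\le\lambda^k$. We claim that $\varepsilon_k\ge|\nu(0)-e^{-\lambda}|$.

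First mix in an arbitrarily small amount of the Poisson law, so that all masses are positive. Then add mass $(\lambda^k-\mathbb E_\nu(N)_k)/(M)_k$ at a large integer $M$. Restore the moments of orders $0,\dots,k-1$ by changing the masses at $0,\dots,k-1$. These changes are $O(1/M)$ and do not affect the $k$-th factorial moment. This proves the claim.

Let $\mathbf 1_j$ be the point mass at $j$. The three lower bounds follow by taking:

- $\nu=\mathbf 1_0$ and $\lambda\to\infty$, for $k=1$;
- $\nu=\mathbf 1_1$ and $\lambda=1$, for $k=2$;
- $\nu=\frac14\mathbf 1_0+\frac34\mathbf 1_4$ and $\lambda=3$, for $k=3$.

*Step 2: upper bounds for $k\le3$.* Clearly $\varepsilon_1\le1$. Note that $1/5<1/4-e^{-3}<1/e$.

Let $\nu\in\mathcal M_2(\lambda)$. Cauchy–Schwarz gives $\nu(0)\le1/(1+\lambda)$. The function $1/(1+\lambda)-e^{-\lambda}$ increases on $[0,2]$, where it is at most $1/3-e^{-2}<1/5$. It is also below $1/5$ for $\lambda\ge4$.

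For $\lambda\in[j-1,j]$ with $j\in\{3,4\}$, use $h_j(N)=(1-N/j)(1-N/(j+1))\ge[N=0]$. This gives

$$\nu(0)-e^{-\lambda}\le1-\frac{2\lambda}{j+1}+\frac{\lambda^2}{j(j+1)}-e^{-\lambda}.$$

The right side is convex on $[j-1,j]$ and equals $1/(1+\lambda)-e^{-\lambda}$ at both endpoints. Altogether, $\nu(0)-e^{-\lambda}\le1/4-e^{-3}$ for every $\lambda$.

In the other direction, $e^{-\lambda}-\nu(0)\le e^{-\lambda}-(1-\lambda)_+\le1/e$. Hence $\varepsilon_2=1/e$.

If $\nu\in\mathcal M_3(\lambda)$, the inequality $(1-N)h_3(N)\le[N=0]$ gives

$$\nu(0)\ge1-\lambda+\tfrac5{12}\lambda^2-\tfrac1{12}\lambda^3 .$$

Bounding $e^{-\lambda}$ by its fourth Taylor polynomial, we obtain $e^{-\lambda}-\nu(0)\le\lambda^2(1+(\lambda-1)^2)/24$. This is below $1/5$ for $\lambda\le1.7$. For larger $\lambda$, $e^{-\lambda}<1/5$. Hence $\varepsilon_3=1/4-e^{-3}$.

*Step 3: the general lower bound.* The Bessel functions of integer order satisfy

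$$J_j(2\lambda)=\frac1{2\pi i}\oint_{|s|=1}e^{\lambda(s-1/s)}s^{-j-1}\,ds,\qquad|J_j(2\lambda)|\le1 .$$

Put $m=k+1$ and

$$\nu(N):=w(N)\big(1+J_{N-m}(2\lambda)\big)\ge0 .$$

Since $\mathbb E(N)_rs^{-N}=(\lambda/s)^re^{\lambda/s-\lambda}$, for $0\le r\le k$ we have

$$\mathbb E\,(N)_rJ_{N-m}(2\lambda)=\frac{\lambda^re^{-\lambda}}{2\pi i}\oint e^{\lambda s}s^{k-r}\,ds=0 .$$

So $\nu\in\mathcal M_k(\lambda)$, and $\varepsilon_k\ge e^{-\lambda}|J_m(2\lambda)|$.

Debye's formula (DLMF, 10.19.3) states that, for fixed $a>0$ and $m\to\infty$,

$$J_m(m\operatorname{sech}a)\sim\frac{e^{m(\tanh a-a)}}{\sqrt{2\pi m\tanh a}} .$$

Take $a=\log\varphi$, so that $\operatorname{sech}a=2/\sqrt5$ and $\tanh a=1/\sqrt5$. With $\lambda=m/\sqrt5$, we obtain $\varepsilon_k\gtrsim k^{-1/2}\varphi^{-k}$ for large $k$. Monotonicity covers the remaining $k$.

*Step 4: a two-sided polynomial approximation.* For the upper bound, assume $k\ge5$, and let $m\in\{k-2,k-1\}$ be even. Put

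$$z(s)=1+\sqrt5\,s+s^2,\qquad s_0=-1/\varphi,\qquad G_N(s)=z(s)^Ne^{-2\lambda(s-s_0)}=\sum_{j\ge0}g_j(N)s^j .$$

Each $g_j$ is a polynomial in $N$ of degree at most $j$. Since $z(s_0)=0$, we have $G_N(s_0)=[N=0]$.

On the unit circle, $|z(s)|=\sqrt5+2\operatorname{Re}s$. Therefore

$$\mathbb E|G_N(s)|=e^{\lambda(\sqrt5-1+2s_0)}=1 .$$

Cauchy's formula gives $\mathbb E|g_j(N)|\le1$. So $u(N):=\sum_{j\le m}g_j(N)s_0^j$ satisfies

$$\mathbb E\big|u(N)-[N=0]\big|\le\sum_{j>m}\varphi^{-j}=\varphi^{1-m}=:\beta .$$

Define $\lambda_0\in(0,m/2)$ by $e^{-\lambda_0}=2\beta$. Assume for now that $\lambda\le\lambda_0$, so that $u(0)\ge1/2$.

*Step 5: making it one-sided.* Put $M=5m$. Minimize $\sum_{N=1}^Mw(N)|f(N)|$ over polynomials of degree at most $m$ with $f(0)=1$. The choice $u/u(0)$ shows that the minimum is at most $2\beta$.

The objective is convex, piecewise linear and coercive on an affine space of dimension $m$. It attains its minimum at a vertex of the arrangement of hyperplanes $f(N)=0$. Hence some minimizer $f$ has $m$ distinct roots $a_1<\dots<a_m$ in $[M]$.

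Put $b_j=a_{2j-1}+1\le a_{2j}$ and

$$h(N):=\prod_{j=1}^{m/2}\Big(1-\frac N{a_{2j-1}}\Big)\Big(1-\frac N{b_j}\Big).$$

Then $h(0)=1$, and $h\ge0$ on $\mathbb N$ because its roots come in adjacent pairs. To compare $h$ with $f$, we use a telescoping bound: intervals $[y_j,y_j']\subset[1,M]$ with disjoint interiors satisfy $\prod_jy_j'/y_j\le M$.

If $N\in[M]$ and $f(N)\ne0$, then

$$\frac{h(N)}{|f(N)|}=\prod_j\frac{a_{2j}}{b_j}\ \prod_j\frac{|N-b_j|}{|N-a_{2j}|}\le M^3 .$$

Indeed, the first product is at most $M$. In the second, the factors with $a_{2j}<N$ multiply to at most $M$, and those with $N\le b_j$ are at most one. At most one factor remains, and it is at most $M$.

If $f(N)=0\ne h(N)$, then $N=a_{2j}>b_j$ for some $j$, and $N-1\in[M]$ is not a root of $f$. Write $f(y)=(1-y/N)f_1(y)$. Since $|1-N/b_j|\le a_{2j}/b_j$, the same estimates give $h(N)\le M^2|f_1(N)|$. Telescoping over the roots below $N-1$ gives

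$$|f_1(N)|\le M|f_1(N-1)|=MN|f(N-1)|.$$

As $Nw(N)=\lambda w(N-1)$, we conclude that $w(N)h(N)\le\lambda M^3w(N-1)|f(N-1)|$.

For $N>M$, the roots of $h$ are distinct positive integers below $N$, so $h(N)\le\binom{N-1}m\le2^N$. Thus

$$\sum_{N>M}w(N)Nh(N)\le\sum_{N>M}w(N)3^N\le2^{-M}e^{5\lambda}\le(e^{5/2}/32)^m\le\beta .$$

Combining the three cases,

$$\mathbb E\,Nh(N)\le2(1+m/2)M^4\beta+\beta=:\beta'\lesssim k^5\varphi^{-k}.$$

Now $(1-N)h(N)\le[N=0]\le h(N)$ on $\mathbb N$, and both polynomials have degree at most $k$. For $\nu\in\mathcal M_k(\lambda)$, both $\nu(0)$ and $e^{-\lambda}$ lie between the Poisson means of these polynomials. So they differ by at most $\beta'$.

Finally, let $\lambda>\lambda_0$. Retain each of $N\sim\nu$ items independently with probability $\lambda_0/\lambda$. The retained count has a law in $\mathcal M_k(\lambda_0)$, whose mass at zero is at least $\nu(0)$. Hence $\nu(0)\le2\beta+\beta'$, while $e^{-\lambda}\le2\beta$. This proves the upper bound. Taking logarithms gives the formula for $k/2$. □

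**Proof of Proposition 4.2:** Lemma A.1 shows that the supremum is at least $\varepsilon_k$.

For the converse, we may assume that $0<\mathbb P(A_l)<1$ for all $l$. Put $\lambda_l=-\log(1-\mathbb P(A_l))$. Let the $Y_l$ be Poisson$(\lambda_l)$ variables conditioned to be positive, independent of each other and of the events. The variables $[A_l]Y_l$ are $k$-wise independent and Poisson. So their sum has a law in $\mathcal M_k(\sum_l\lambda_l)$, and it vanishes exactly when no $A_l$ occurs. Since $e^{-\sum_l\lambda_l}=\prod_l(1-\mathbb P(A_l))$, the error is at most $\varepsilon_k$. □
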